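\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\NLP}{\textup{(NLP$_\epsilon$)}}

\title{The Smoothed MPEC for Support Vector Classification:\\
Global Solution and a Sharp Count of Deep Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting the hyperparameter $C$ of $L_1$-loss support vector classification by cross-validation is a mathematical program with equilibrium constraints (MPEC). Wang, Li and Zhang replace it by a Fischer--Burmeister smoothing with parameter $\eps$ and compute stationary points of the smoothed problem. In this paper, we ask how many local minimizers survive the smoothing and what it costs to find the best one. For $N$ points in the unit ball, a fixed number of folds and $C\in[1,2]$, the worst-case number of local minimizers of a fixed depth has the exact order $\sqrt N\,\eps^{-1}\log(1/\eps)$. This holds from $N\asymp\log(1/\eps)$ up to $N=\eps^{-2}/\log^8(1/\eps)$. We propose a Newton method that solves the smoothed problem globally on every data set. At fixed accuracy its number of steps has the same order up to a factor $\log\log(1/\eps)$, and its dependence on the accuracy is polylogarithmic. Under the Strong Exponential Time Hypothesis, no algorithm improves the exponent of $1/\eps$.
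\end{abstract}

\section{Introduction}

Bilevel optimization turns cross-validation (CV) into a single optimization problem, which can then be attacked by the tools of nonlinear programming. These tools usually deliver a stationary point, whereas the user wants the hyperparameter with the least CV error. Below we review this gap for $L_1$-loss support vector classification ($L_1$-SVC), the model studied in this paper.

The bilevel model goes back to Bennett et al.\ \cite{Bennett} and Kunapuli et al.\ \cite{Kunapuli}. Using Mangasarian's description of the counting loss \cite{Mangasarian}, Li et al.\ \cite{LLZ} wrote it as a mathematical program with equilibrium constraints (MPEC) and solved it by relaxation. Its constraint qualifications were examined in \cite{LLZ2}. Wang, Li and Zhang \cite{WLZ} smoothed all complementarity constraints by the Fischer--Burmeister function and applied a damped Newton method to the resulting problem \NLP. They obtained C-stationary limits under MPEC-LICQ, and local quadratic convergence under a second order assumption. Recent complexity bounds for barrier-smoothed bilevel problems, such as \cite{HG}, also concern stationary points.

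Global information has mostly come from regularization paths. The exact path of SVC can have exponentially many pieces \cite{GJM}. Approximate paths have a size controlled by the tolerance \cite{GLMS}, and they lead to grid searches with a certified validation error \cite{Shibagaki,Ndiaye}. Dong et al.\ \cite{DGG} approximated analytic paths by polynomials, with constants that depend on the region of analyticity. On the negative side, Sugishita and Carvalho \cite{SC} proved that bilevel linear programming is NP-hard with one upper-level variable, and Sharma \cite{Sharma} proved that tuning the Lasso penalty is NP-hard.

Two points emerge from this literature. (i) Stationarity says little about our MPEC. The CV error is piecewise constant, so every feasible point at which no validation margin vanishes is already a local minimizer. (ii) The global results do not tell how the difficulty of \NLP{} depends on $\eps$. The smoothed counting loss has width of order $\eps^2$. This suggests that the objective can oscillate $\eps^{-2}$ times, and that a grid of mesh $\delta\eps^2$ is needed for accuracy $\delta$.

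This leads to the question of the present paper: \emph{how many local minimizers survive the smoothing, and what does it cost to solve \NLP{} globally?} Our answer has three parts. Firstly, for $N$ points in the unit ball, a fixed number $T$ of folds and $C\in[1,2]$, the largest possible number of local minimizers of depth $1/(10T)$ is
\[
\Theta\Big(\frac{\sqrt N}{\eps}\log\frac1\eps\Big)
\qquad\text{whenever}\qquad
20T\log\frac1\eps\le N\le\frac{\eps^{-2}}{\log^{8}(1/\eps)}
\]
and $\eps$ is small. Thus the guess $\eps^{-2}$ is wrong, and the logarithm is really present. Secondly, we give a method that finds a $\delta$-optimal global solution with $O(\sqrt N\eps^{-1}D\log (2D))$ Newton steps in this setting, where $D=O(\log\frac{1}{\eps\delta})$. It works for all data and all compact ranges of $C>0$, and it needs no constraint qualification or second order condition. Finally, we show that a running time of $\eps^{-1+\gamma}$ times a polynomial in the input length, for any $\gamma>0$, would refute the Strong Exponential Time Hypothesis (SETH). Both lower bounds rest on a training set whose smoothed classifier iterates maps of the form $s\mapsto\sqrt{s^2+c^2}-h$.

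In Section 2, we restate the model and reduce \NLP{} to one variable. In Section 3, we bound the oscillation of its objective. In Section 4, we present and analyze the global method. In Section 5, we construct the worst-case data sets and prove the lower bounds. Section 6 concludes.

\medskip
\noindent{\bf Notations.} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm, also on $\mathbb C^n$. Quotients and squares of vectors are componentwise. The logarithm is natural unless a base is shown, and $\log_+=\max\{\log,0\}$. From now on, constants in $O(\cdot)$ are absolute.

\section{The Smoothed MPEC: A Problem in One Variable}

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in[N]$, be split into $T\ge2$ folds $\mathcal N_1,\dots,\mathcal N_T$ of equal size. Only the vectors $a_i=y_ix_i$ enter the model, and we call them the \emph{points}. Let $B^t$ have the rows $a_i^\top$, $i\notin\mathcal N_t$. The $t$-th lower-level problem is
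\[
\hat w^t(C)=\arg\min_w\ \tfrac12\|w\|^2+C\sum_{i\notin\mathcal N_t}\max\{0,1-a_i^\top w\}.
\]
With $w^t=(B^t)^\top\alpha^t$, the MPEC of \cite{LLZ,WLZ} reads
\begin{equation}\label{mpec}\tag{MPEC}
\begin{array}{cll}
\min\limits_{C,\zeta,z,\alpha,\xi}&\frac1N\sum_{i=1}^N\zeta_i\\[1mm]
\text{s.t.}&0\le\zeta_i\perp a_i^\top w^t+z_i\ge0,\quad 0\le z_i\perp1-\zeta_i\ge0,&i\in\mathcal N_t,\ t\in[T],\\
&0\le\alpha^t\perp B^tw^t-\one+\xi^t\ge0,\quad 0\le\xi^t\perp C\one-\alpha^t\ge0,&t\in[T].
\end{array}
\end{equation}
Problem \NLP{} replaces each condition $0\le p\perp q\ge0$ by $p+q-\sqrt{p^2+q^2+\eps^2}=0$, that is, by
\[
p>0,\qquad q>0,\qquad pq=\mu:=\eps^2/2 .
\]
To ensure that a global minimizer exists, we restrict both problems to $C\in[C_-,C_+]$ with $0<C_-<C_+$. Throughout, $0<\eps\le1$, $C_+\ge1$, and $\|a_i\|\le R$ with $R\ge1$. We drop the index $t$ when only one fold is involved.

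The smoothed counting loss is the inverse function of $\zeta\mapsto\frac1\zeta-\frac1{1-\zeta}$ on $(0,1)$, namely
\[
\psi(y)=\frac12-\frac{y}{2\,(2+\sqrt{y^2+4})}.
\]

\begin{lemma}\label{lem:psi}
The function $\psi$ decreases from $1$ to $0$ on $\mathbb R$, with $\psi(-y)=1-\psi(y)$ and $|\psi'|\le\frac18$. For $y>0$ we have $\frac1{y+2}\le\psi(y)\le\frac1y$. Moreover, $\psi$ is holomorphic with $|\psi|\le1$ on $\mathbb C\setminus\{\mathrm iy: y\in\mathbb R,\ |y|\ge2\}$.
\end{lemma}

\begin{proof}
The real statements follow from $y=\frac1\psi-\frac1{1-\psi}$. On the slit plane, $S=\sqrt{y^2+4}$ has positive real part, so $|y/(2+S)|^2=|S-2|/|S+2|<1$.
\end{proof}

It is shown in \cite[Section 5.2]{WLZ} that the critical cone of \NLP{} is a line. The next proposition is the global form of this fact.

\begin{proposition}\label{prop:curve}
For each $C>0$, the smoothed constraints have exactly one solution. In each fold $\alpha=C\beta$, where $\beta$ minimizes
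\[
g_C(\beta)=\frac{C^2}{2\mu}\|B^\top\beta\|^2-\frac C\mu\one^\top\beta+b(\beta),\qquad b(\beta)=-\sum_j\log\big(\beta_j(1-\beta_j)\big),
\]
over $0<\beta<\one$. With $w_\eps(C)=B^\top\alpha$, the objective value is
\[
f_\eps(C)=\frac1N\sum_{t=1}^T\sum_{i\in\mathcal N_t}\psi\big(a_i^\top w^t_\eps(C)/\mu\big).
\]
\end{proposition}

\begin{proof}
Eliminating $\xi=\mu/(C\one-\alpha)$ leaves
\begin{equation}\label{eq:center}
BB^\top\alpha-\one=\frac\mu\alpha-\frac\mu{C\one-\alpha},\qquad 0<\alpha<C\one .
\end{equation}
This says that $\nabla g_C(\alpha/C)=0$. The function $g_C$ is strictly convex and tends to $+\infty$ at the boundary of the cube, so there is exactly one solution. Eliminating $z_i=\mu/(1-\zeta_i)$ gives $a_i^\top w/\mu=\frac1{\zeta_i}-\frac1{1-\zeta_i}$.
\end{proof}

\begin{lemma}\label{lem:close}
It holds that $\|w_\eps(C)\|^2\le N(C+\mu)$ and $\|w_\eps(C)-\hat w(C)\|\le\eps\sqrt N$.
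\end{lemma}

\begin{proof}
Put $H=Bw_\eps-\one+\xi$ and $\bar\alpha=C\one-\alpha$. Then $\|w_\eps\|^2=\alpha^\top(H+\one-\xi)\le N\mu+NC$. Let hats denote the same quantities at a solution of the exact complementarity conditions. Direct substitution gives
\[
\|w_\eps-\hat w\|^2=(\alpha-\hat\alpha)^\top(H-\hat H)+(\bar\alpha-\hat{\bar\alpha})^\top(\xi-\hat\xi).
\]
By nonnegativity and complementarity, this is at most $\alpha^\top H+\bar\alpha^\top\xi\le2N\mu$.
\end{proof}

We end this section with the notion used to count local minimizers.

\begin{definition}
An interval $[C',C'']\subseteq[C_-,C_+]$ is a \emph{well of depth $d>0$} if
\[
\min\{f_\eps(C'),f_\eps(C'')\}\ge d+\min_{[C',C'']}f_\eps .
\]
The \emph{number of wells of depth $d$} is the largest size of a family of such intervals with disjoint interiors.
\end{definition}

By Lemma \ref{lem:disc} below, $f_\eps$ is real analytic. Hence each well contains a strict local minimizer of \NLP{} in its interior.

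\section{Oscillation of the Objective of \NLP}

The objective $f_\eps$ can change by a constant over a distance of order $\eps^2$. In this section, we show that it cannot do so often, because $w_\eps$ is holomorphic on discs whose radius has order $\eps$. Define
\[
\Gamma(C)=\sqrt{N(3+C/\mu)},\qquad \rho(C)=\frac{C}{6\,\Gamma(C)} .
\]
Both functions are increasing. The following argument is a complex version of the usual short-step analysis of central paths \cite{Nesterov}.

\begin{lemma}\label{lem:disc}
For each $\bar C>0$, the map $w_\eps$ extends holomorphically to the disc $|C-\bar C|<\rho(\bar C)$, and $\|w_\eps(C)-w_\eps(\bar C)\|\le\sqrt\mu/4$ on this disc.
\end{lemma}

\begin{proof}
Let $\alpha$ solve \eqref{eq:center} at $\bar C$, and let $\bar\alpha=\bar C\one-\alpha$. For a complex vector $d$ and $\Delta\in\mathbb C$, put
\[
X(d,\Delta)=(\omega,p,q)=\Big(\frac{B^\top d}{\sqrt\mu},\ \frac d\alpha,\ \frac{\Delta\one-d}{\bar\alpha}\Big),
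\qquad Q(\omega,p,q)=\Big(0,\ \frac{p^2}{\one+p},\ \frac{q^2}{\one+q}\Big).
\]
Let $P$ be the orthogonal projector onto the subspace $V$ of all vectors $X(d,0)$. It is a real matrix. As $d$ varies, $X(d,\Delta)$ runs through $\Delta Y+V$, where
\[
Y=X(\alpha/\bar C,1)=\bar C^{-1}\big(w_\eps(\bar C)/\sqrt\mu,\ \one,\ \one\big).
\]
By Lemma \ref{lem:close}, $\|Y\|\le\Gamma(\bar C)/\bar C$.

Subtract the equation in \eqref{eq:center} at $(\alpha,\bar C)$ from the one at $(\alpha+d,\bar C+\Delta)$. The latter becomes
\[
\frac{B\omega}{\sqrt\mu}+\frac1\alpha\cdot\frac p{\one+p}-\frac1{\bar\alpha}\cdot\frac q{\one+q}=0,
\]
with componentwise products. This says that $P(X-Q(X))=0$. Together with $X\in\Delta Y+V$, it is equivalent to
\[
X=\Delta\,(Y-PY)+PQ(X).
\]
Let $|\Delta|<\rho(\bar C)$, so that $\|\Delta Y\|\le\frac16$. On the ball $\|X\|\le\frac14$ we have $\|Q(X)\|\le\frac43\|X\|^2\le\frac1{12}$. The scalar function $p^2/(1+p)$ has derivative $1-(1+p)^{-2}$, of modulus at most $\frac79$ for $|p|\le\frac14$. Hence the right-hand side is a contraction of this ball into itself.

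Its iterates from $0$ are holomorphic in $\Delta$, are real for real $\Delta$, and converge uniformly. For real $\Delta$ the limit has $\one+p>0$ and $\one+q>0$, so it gives the solution of \eqref{eq:center} at $\bar C+\Delta$. Finally, $w_\eps(\bar C+\Delta)-w_\eps(\bar C)=\sqrt\mu\,\omega$ and $\|\omega\|\le\frac14$.
\end{proof}

Fix a grid $C_0<C_1<\dots<C_J=C_+$ with
\begin{equation}\label{eq:grid}
C_0=\min\Big\{C_-,\frac{\mu}{32NR}\Big\},\qquad \frac{\rho(C_l)}{32}\le C_{l+1}-C_l\le\frac{\rho(C_l)}{16},
\end{equation}
except that two steps may be shortened so that $C_-$ and $C_+$ are grid points. The small value of $C_0$ will provide a starting point in Section 4.

\begin{lemma}\label{lem:grid}
It holds that $J=O(\Lambda)$, where
\[
\Lambda=\sqrt N\Big(\frac{\sqrt{C_+}}\eps+\log(2NR)+\log_+\frac{\eps^2}{C_-}\Big).
\]
\end{lemma}

\begin{proof}
We have $\rho\le2\rho(C_l)$ on $[C_l,C_{l+1}]$, so each unshortened step contributes at least $\frac1{64}$ to $\int dC/\rho(C)$. The integrand is at most $12\sqrt N/C$ for $C\le\mu$, and at most $12\sqrt{N/(C\mu)}$ for $C\ge\mu$. Integration over $[C_0,C_+]$ gives the result.
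\end{proof}

\begin{theorem}\label{thm:upper}
For every data set, the total variation of $f_\eps$ on $[C_-,C_+]$ is $O(\Lambda\log(2R/\eps))$. In particular, the number of wells of depth $d$ is $O(d^{-1}\Lambda\log(2R/\eps))$.
\end{theorem}

\begin{proof}
Fix a grid interval $I=[C_l,C_{l+1}]$ and $i\in\mathcal N_t$, and let $s(C)=a_i^\top w^t_\eps(C)/\mu$. By Lemma \ref{lem:disc}, $|s-s(C_l)|\le R/\eps$ on the disc of radius $\rho(C_l)$ about $C_l$. Let $Z(y)$ be the number of solutions of $s(C)=y$ in $I$. Since $I$ lies in the disc of half this radius, Jensen's formula applied to $s-y$ gives, for $y\ne s(C_l)$,
\[
Z(y)\log2\le\log\Big(1+\frac{R}{\eps\,|y-s(C_l)|}\Big)\le\log\Big(1+\frac R\eps\Big)+\log_+\frac1{|y-s(C_l)|}.
\]
The variation of $\psi\circ s$ on $I$ equals $\int Z(y)|\psi'(y)|\,dy$. As $|\psi'|$ is a probability density bounded by $\frac18$, this is at most $\log_2(1+R/\eps)+1$. Average over $i$, sum over $l$ and use Lemma \ref{lem:grid}. Each well of depth $d$ contributes at least $2d$ to the variation.
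\end{proof}

\section{Solving \NLP{} Globally}

Lemma \ref{lem:disc} suggests interpolating the classifiers $w^t_\eps$, which vary slowly, and applying the steep function $\psi$ only afterwards. We first prepare the two ingredients and then state the method.

\subsection{Newton steps along the feasible curve}

The function $g_C$ is a convex quadratic plus a logarithmic barrier, so it is standard self-concordant. Let $\|\cdot\|_\beta$ be the norm given by $\nabla^2g_C(\beta)$, and let the Newton decrement $\nu=\nu_C(\beta)$ be the dual norm of $\nabla g_C(\beta)$. We use two facts from \cite[Section 4.1]{Nesterov}, valid when $\nu<1$. The minimizer $\beta^*$ satisfies $\|\beta-\beta^*\|_\beta\le\nu/(1-\nu)$. A full Newton step stays in the domain, and the new decrement is at most $(\nu/(1-\nu))^2$. Since $\nabla^2g_C\succeq C^2BB^\top/\mu$, the first fact gives
\begin{equation}\label{eq:werr}
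\|CB^\top\beta-w_\eps(C)\|\le2\sqrt\mu\,\nu_C(\beta)\qquad\text{if }\nu_C(\beta)\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:warm}
It holds that $\nu_{C_0}(\one/2)\le\frac1{16}$. If $\nu_C(\beta)\le\frac1{16}$ and $C\le C'\le C+\rho(C)/16$, then $\nu_{C'}(\beta)\le\frac18$.
\end{lemma}

\begin{proof}
At $\one/2$, the gradient of $b$ vanishes and its Hessian is $8$ times the identity. Hence
\[
\nu_{C_0}(\one/2)\le\frac{C_0NR}{2\sqrt\mu}+\frac{C_0}\mu\sqrt{\frac N8}\le\frac1{16}.
\]
Next write $C'=(1+\tau)C$ and $\Gamma=\Gamma(C)$, so that $0\le\tau\le1/(96\Gamma)$. We have $\nabla^2g_{C'}\succeq\nabla^2g_C$ and
\[
\nabla g_{C'}=(1+\tau)\nabla g_C+\tau(1+\tau)\frac{C^2}\mu BB^\top\beta-\tau\nabla b .
\]
The dual norm of $\nabla b$ is at most $\sqrt N\le\Gamma$. That of $C^2BB^\top\beta/\mu$ is at most $C\|B^\top\beta\|/\sqrt\mu$, which is at most $2\Gamma$ by \eqref{eq:werr} and Lemma \ref{lem:close}. Therefore $\nu_{C'}(\beta)\le\frac{97}{96}(\frac1{16}+\frac2{96})+\frac1{96}<\frac18$.
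\end{proof}

\subsection{Minimizing the interpolated objective}

\begin{lemma}\label{lem:scalar}
Let $p_1,\dots,p_N$ be univariate polynomials with rational coefficients, let $I$ be a compact interval with rational ends, and let $F=\frac1N\sum_i\psi\circ p_i$. In time polynomial in the input length and $\log(1/\delta)$, one can find rationals $\tilde C\in I$ and $\tilde F$ with $F(\tilde C)\le\tilde F\le\min_IF+\delta/2$.
\end{lemma}

\begin{proof}
Put $\delta'=\delta/16$ and $k=\lceil\log_2(1/\delta')\rceil$. Cut $\mathbb R$ at $0,\pm1,\pm2,\pm4,\dots,\pm2^k$. On the two unbounded pieces, $\psi$ is within $\delta'$ of a constant. For a bounded piece, Lemma \ref{lem:psi} shows that $\psi$ is holomorphic and bounded by $1$ on the concentric disc whose diameter is three times the length of the piece. So $\psi$ is within $\delta'$ of a Taylor polynomial of degree $O(k)$ there, with coefficients rounded to rationals.

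The points where a nonconstant $p_i$ takes a cut value divide $I$ into polynomially many intervals. On each of them, $F$ is within $\delta'$ of an explicit rational polynomial. This polynomial attains its minimum at an end or, if it is nonconstant, possibly at a root of its derivative. We obtain a list of polynomially many algebraic numbers, one of which satisfies $F\le\min_IF+2\delta'$.

Real roots of rational polynomials can be isolated, ordered and approximated in polynomial time \cite[Chapter 10]{BPR}. Also, $F$ has a Lipschitz constant of polynomial bit length on $I$. Replace each number of the list by a rational in $I$, changing $F$ by at most $\delta'$. Evaluate $F$ at these rationals from above within $\delta'$, and return the best one.
\end{proof}

\subsection{The global Newton method}

The method is given in Algorithm \ref{algo}. Each Newton step solves one positive definite linear system of order less than $N$.

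\begin{algorithm}[htbp]
\caption{Global Newton Method for \NLP}\label{algo}
\begin{algorithmic}[1]
\State Given $\delta\in(0,1]$, set $D=\lceil\log_8(4R/(\eps\delta))\rceil$ and $\beta^t=\one/2$ for $t\in[T]$. Form the grid \eqref{eq:grid}.
\For{$l=0,\dots,J-1$}
\State Visit $D+1$ equally spaced nodes $C$ from $C_l$ to $C_{l+1}$. At each node and for each $t$, update $\beta^t$ by full Newton steps until $\nu_C(\beta^t)\le16^{-D}/2$, and record $C(B^t)^\top\beta^t$.
\State For each $t$, interpolate the recorded vectors by a polynomial $W^t$ of degree at most $D$.
\State If $C_l\ge C_-$, apply Lemma \ref{lem:scalar} on $[C_l,C_{l+1}]$ with $p_i=a_i^\top W^t/\mu$, $i\in\mathcal N_t$, to get $(\tilde C_l,\tilde F_l)$.
\EndFor
\State \textbf{Return} the $\tilde C_l$ with the least $\tilde F_l$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
For every data set, Algorithm \ref{algo} returns $\tilde C\in[C_-,C_+]$ with
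\[
f_\eps(\tilde C)\le\min_{[C_-,C_+]}f_\eps+\delta
\]
after $O(T\Lambda D\log(2D))$ Newton steps. If the data, $C_\pm$, $\eps$ and $\delta$ are rationals given in binary, it can be carried out in $\sqrt{C_+}/\eps$ times polynomially many bit operations.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:warm}, each node is entered with decrement $\nu\le\frac18$. A Newton step replaces $\nu$ by at most $\frac{64}{49}\nu^2\le2\nu^2$. Hence $\lceil\log_2(2D)\rceil$ steps suffice per node and fold, and Lemma \ref{lem:grid} gives the count.

Fix a grid interval and a fold. By \eqref{eq:werr}, the recorded vectors are within $\sqrt\mu\,16^{-D}$ of $w_\eps$. By Lemma \ref{lem:disc} and Cauchy's estimates, the Taylor polynomial of $w_\eps$ of degree $D$ at $C_l$ is within the same distance of $w_\eps$ on the whole interval. For equally spaced nodes, the $k$-th Lagrange basis polynomial is bounded by $\binom Dk$ on the interval. So interpolation amplifies errors by at most $2^D$, and
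\[
\|W-w_\eps\|\le(1+2\cdot2^D)\sqrt\mu\,16^{-D}\le3\sqrt\mu\,8^{-D}.
\]
Since $|\psi'|\le\frac18$, the function $F$ in Step 5 satisfies $|F-f_\eps|\le R\,8^{-D}/\eps\le\delta/4$. With Lemma \ref{lem:scalar}, the total loss is at most $\delta/4+\delta/2+\delta/4$.

For the bit bound, choose grid points of polynomial bit length. By \eqref{eq:center}, $\beta^*_j=\psi(C(Bw_\eps-\one)_j/\mu)$. Lemmas \ref{lem:psi} and \ref{lem:close} then show that $\beta^*$ has distance at least $2^{-\mathrm{poly}}$ from the boundary of the cube. The same is true of the iterates, as $\|\beta-\beta^*\|_\beta\le\frac17$. We may therefore round each iterate to polynomially many bits while changing its decrement by at most $16^{-2D}/8$. This preserves the bound $2\nu^2$ as long as $\nu>16^{-D}/2$. Each grid interval now takes polynomial time, and $\Lambda$ is at most $\sqrt{C_+}/\eps$ times a polynomial.
\end{proof}

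Used inside the smoothing method of \cite{WLZ}, Algorithm \ref{algo} turns C-stationarity of the limit into global optimality. MPEC-LICQ is not needed. We only use, at one optimal point, the standing assumption of \cite{WLZ} that validation margins do not vanish.

\begin{corollary}
Suppose that \eqref{mpec} has a global minimizer at which $a_i^\top w^t\ne0$ for all $i\in\mathcal N_t$, $t\in[T]$. Run Algorithm \ref{algo} with $(\eps_j,\delta_j)\to0$, and let $v^j$ be the smoothed feasible point belonging to its output. Then every accumulation point of $\{v^j\}$ is a global minimizer of \eqref{mpec}.
\end{corollary}

\begin{proof}
Let $C^*$ belong to the given minimizer. There $\zeta_i$ is $1$ for a negative margin and $0$ for a positive one. By Lemmas \ref{lem:psi} and \ref{lem:close}, $f_{\eps_j}(C^*)$ tends to the optimal value of \eqref{mpec}. The objective at $v^j$ is at most $f_{\eps_j}(C^*)+\delta_j$, and accumulation points are feasible for \eqref{mpec} by continuity.
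\end{proof}

\section{Worst-Case Data Sets}

In this section $R=1$ and $[C_-,C_+]=[1,2]$. We show that Theorem \ref{thm:upper} is sharp and that the exponent of $\eps$ in Theorem \ref{thm:algo} is optimal.

\subsection{A chain of smoothed reflections}

Composing maps $s\mapsto|s|-h$ is a familiar source of oscillations \cite{Telgarsky}. Chains of inequalities $r\ge|s|$ were used by Ben-Tal and Nemirovski \cite{BN} to represent such compositions by convex constraints. What we add is that the smoothed chain is also explicitly solvable. Indeed,
\[
\min_{r>|s|}\ \Big\{\frac\kappa2r^2-\mu\log(r-s)-\mu\log(r+s)\Big\}
\]
is attained at $r=\sqrt{s^2+\eps^2/\kappa}$, and its value is $\frac\kappa2s^2$ plus a constant. Each link therefore acts on the previous one as a quadratic. We now realize this idea by a training set.

Fix integers $L\ge100$ and $M\ge1$, a number $0<A\le M$, and $h_1,\dots,h_L>0$. Put
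\[
h_0=3A,\qquad\theta_0=\theta_L=1,\qquad\theta_k=1/k\quad(0<k<L),\qquad\kappa_k=\sum_{j=k}^L\theta_j^2 .
\]
Then $\kappa_{L+1}=0$, $1\le\kappa_k<3$ for $k\in[L]$, and $\kappa_0<4$. For $w=(w_*,w_0,\dots,w_L)\in\mathbb R^{L+2}$ define the linear forms
\[
u=\frac{w_*}{32M},\qquad s_k=\frac{w_k}{\theta_k}-\frac{\kappa_kh_k}{\theta_k^2}\,u,\qquad r_k=s_k+h_ku\qquad(0\le k\le L).
\]
They satisfy
\begin{equation}\label{eq:id}
\theta_kw_k=\theta_k^2s_k+\kappa_kh_ku=\kappa_kr_k-\kappa_{k+1}s_k .
\end{equation}
We identify a point $a$ with the form $a^\top w$. The \emph{chain} is the training set consisting of
\begin{itemize}
\item $n_*=4096M^2$ copies of $u$;
\item $n_0=128M^2$ copies of $2A\kappa_0w_0/n_0$;
\item for each $k\in[L]$, $n_k=\lceil128kM2^{-k}\rceil$ copies of each of the two forms $u+(r_k\mp s_{k-1})/(4k)$.
\end{itemize}
It has at most $5000M^2+2L$ points. The first group holds $u$ near $1$, the second makes $s_0$ move with $C$, and the third performs the reflections. Adding zero points changes neither $\hat w$ nor $w_\eps$. Let $N$ be at least the size of the chain, and define
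\[
\hat s_0=A(2C-3),\qquad\hat s_k=|\hat s_{k-1}|-h_k,\qquad c_k=\eps\sqrt{n_k/\kappa_k}\qquad(k\in[L]).
\]

\begin{proposition}\label{prop:chain}
Suppose that
\begin{equation}\label{eq:H}
\eps\sqrt N\le L^{-2},\qquad\max\{h_k,|\hat s_k|\}\le M2^{-k}+L^{-3}\quad\text{for all }k\in[L],\ C\in[1,2].
\end{equation}
Then the points of the chain have norm less than $1$, and the following hold for all $C\in[1,2]$.
\begin{itemize}
\item[(i)] At $\hat w(C)$ we have $u=1$ and $s_k=\hat s_k$ for $0\le k\le L$. Hence $r_k=|\hat s_{k-1}|$ for $k\in[L]$.
\item[(ii)] At $w_\eps(C)$ we have $|u-1|\le8\mu$, and the ratios $S_k=s_k/u$ satisfy
\[
\Big|S_k+h_k-\sqrt{S_{k-1}^2+c_k^2}\Big|\le250L^2\eps^2\qquad(k\in[L]).
\]
\end{itemize}
\end{proposition}

\begin{proof}
For $k\in[L]$, the coefficients of $u$ in $s_k$ and $r_k$ have modulus at most $3k^2h_k\le4M$. In $s_0$ the coefficient has modulus at most $12M$. So a point of the third group has at most three nonzero coordinates, each of modulus at most $\frac14$. The other points have norm at most $\frac1{16}$. For later use we also note the bounds
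\begin{equation}\label{eq:norms}
\|s_0\|,\ \|s_L\|\le\tfrac32,\qquad\|s_k\|,\ \|r_k\|\le2L\quad(k\in[L])
\end{equation}
on the norms of the forms.

\emph{Step 1: bounds on the multipliers.} Give the copies of each point a common weight $\alpha_*$, $\alpha_0$ or $\alpha_k^\pm$, where $\alpha_k^\pm\ge0$ belongs to $u+(r_k\mp s_{k-1})/(4k)$. Put
\[
\lambda_k=\frac{n_k}{4k}(\alpha_k^++\alpha_k^-),\qquad\sigma_k=\frac{n_k}{4k}(\alpha_k^+-\alpha_k^-),\qquad\sigma_{L+1}=0 .
\]
In coordinates, the equation $w=B^\top\alpha$ reads
\begin{equation}\label{eq:stat}
w_0=2A\kappa_0\alpha_0-\sigma_1,\qquad\theta_kw_k=\lambda_k-\sigma_{k+1}\quad(k\in[L]),\qquad1024M^2u=n_*\alpha_*+G,
\end{equation}
where $G$ depends only on the weights $\alpha_k^\pm$, and $|G|\le\sum_k\lambda_k(4k+16M)$.

Let $w^\circ$ be the vector with $u=1$ and $s_k=\hat s_k$ for all $k$. We claim that \eqref{eq:stat} and $\|w-w^\circ\|\le L^{-2}$ imply
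\begin{equation}\label{eq:mult}
\alpha_k^\pm\le\tfrac12\quad(k\in[L]),\qquad\tfrac18\le\alpha_*\le\tfrac12 .
\end{equation}
By \eqref{eq:id} and \eqref{eq:H}, $\theta_jw^\circ_j\le4(M2^{-j}+L^{-3})$ for $j\in[L]$. Since $\sigma_j\le\lambda_j$, we obtain
\[
\lambda_k\le\sum_{j=k}^L\theta_jw_j\le8M2^{-k}+4L^{-2}+\sqrt{\kappa_k}\,\|w-w^\circ\|\le8M2^{-k}+6L^{-2}.
\]
Hence $\alpha_k^\pm\le4k\lambda_k/n_k\le\frac14+\frac{24}L\le\frac12$. Summation gives $|G|\le128M^2+65M+13\le206M^2$. Thus $|\alpha_*-u/4|\le0.051$, and \eqref{eq:mult} follows because $|u-1|\le L^{-2}$.

\emph{Step 2: the exact solution.} Take $w=w^\circ$, $\alpha_0=C$ and $\alpha_k^\pm=4k\kappa_k\max\{\pm\hat s_{k-1},0\}/n_k$. Then $\lambda_k=\kappa_kr_k$, $\sigma_k=\kappa_ks_{k-1}$ and $r_0=2AC$. So the first two equations of \eqref{eq:stat} follow from \eqref{eq:id}. Define $\alpha_*$ by the third one. By \eqref{eq:mult}, all weights lie in $[0,C]$.

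The first group has margin $1$. The second has weight $C$ and margin at most $8A\cdot13A/n_0<1$. The third has margins at least $1$, with equality whenever the weight is positive. These are the optimality conditions of $L_1$-SVC. Therefore $\hat w(C)=w^\circ$, which is (i).

\emph{Step 3: the smoothed solution.} Now let $w=w_\eps(C)$. By \eqref{eq:center}, identical points have equal multipliers. By Lemma \ref{lem:close}, $\|w-w^\circ\|\le L^{-2}$, so \eqref{eq:mult} applies. It gives
\[
0<\xi_k^\pm=\frac\mu{C-\alpha_k^\pm}\le2\mu,\qquad|u-1|=\Big|\frac\mu{\alpha_*}-\frac\mu{C-\alpha_*}\Big|\le8\mu .
\]
For $k\in[L]$ put
\[
\tilde r_k=r_k+4k(u-1)+2k(\xi_k^++\xi_k^-),\qquad\tilde s_{k-1}=s_{k-1}+2k(\xi_k^--\xi_k^+).
\]
These differ from $r_k$ and $s_{k-1}$ by at most $\bar e=20L\eps^2$. The smoothed complementarity conditions of the third group become $\alpha_k^\pm(\tilde r_k\mp\tilde s_{k-1})=4k\mu$. Hence $\tilde r_k>|\tilde s_{k-1}|$ and
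\[
\lambda_k=\tilde\kappa_k\tilde r_k,\qquad\sigma_k=\tilde\kappa_k\tilde s_{k-1},\qquad\text{where}\quad\tilde\kappa_k=\frac{n_k\eps^2}{\tilde r_k^2-\tilde s_{k-1}^2}.
\]
Comparing \eqref{eq:id} with \eqref{eq:stat}, we get
\[
(\tilde\kappa_k-\kappa_k)\tilde r_k=(\tilde\kappa_{k+1}-\kappa_{k+1})\tilde s_k+\kappa_{k+1}(\tilde s_k-s_k)+\kappa_k(r_k-\tilde r_k),
\]
where the first two terms on the right are absent for $k=L$. Let $E_k=|\tilde\kappa_k-\kappa_k|\,\tilde r_k$ and $E_{L+1}=0$. Since $|\tilde s_k|<\tilde r_{k+1}$, we have $E_k\le E_{k+1}+6\bar e$, and so $E_k\le6L\bar e$.

The identity $\tilde r_k^2-\tilde s_{k-1}^2-c_k^2=(\tilde r_k^2-\tilde s_{k-1}^2)(1-\tilde\kappa_k/\kappa_k)$ now yields
\[
\Big|\tilde r_k-\sqrt{\tilde s_{k-1}^2+c_k^2}\Big|\le\frac{|\tilde r_k^2-\tilde s_{k-1}^2-c_k^2|}{\tilde r_k}\le E_k .
\]
Removing the tildes costs $2\bar e$. Divide by $u\ge\frac12$, and note that $|c_k/u-c_k|\le8\eps^2$ because $c_k\le\eps\sqrt N\le1$. The total error is at most $2(6L+2)\bar e+8\eps^2\le250L^2\eps^2$.
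\end{proof}

In cross-validation, every point is used both for training and for validation. The next lemma makes all folds but one contribute a constant. Put $\chi(y)=2\psi(y/2)-\psi(y)$. By Lemma \ref{lem:psi},
\begin{equation}\label{eq:chi}
0\le\chi\le1,\qquad\chi(y)=1-\chi(-y)\le4/y\quad\text{for }y>0 .
\end{equation}

\begin{lemma}\label{lem:cv}
Let a training set of at most $N/T$ points have the smoothed classifier $w_\eps$. Let $\ell_1,\dots,\ell_q$ be linear forms, called tests, with $3q\le N/T$. Put $\ell_j/2,\ \ell_j/2,\ -\ell_j$ for all $j\in[q]$ into fold $1$, put the training set into fold $2$, and fill all folds with zero points. Then
\[
f_\eps(C)=\frac{N-q}{2N}+\frac1N\,\Sigma(C),\qquad\text{where}\quad\Sigma(C)=\sum_{j=1}^q\chi\big(\ell_j(w_\eps(C))/\mu\big).
\]
\end{lemma}

\begin{proof}
We have $w^1_\eps=w_\eps$, so the $j$-th triple contributes $1+\chi(\ell_j(w_\eps)/\mu)$ to $Nf_\eps$. The rows of $B^2$ sum to zero. Hence a multiple of $\one$ solves \eqref{eq:center} for $t=2$, and $w_\eps^2=0$. Each of the remaining $N-3q$ points therefore contributes $\psi(0)=\frac12$.
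\end{proof}

\subsection{The number of wells}

We use the chain in two regimes. While the amplitude of $S_k$ exceeds $\eps$, a link doubles the number of oscillations and roughly halves the amplitude. This produces the factor $\sqrt N/\eps$. Below $\eps$, a link still doubles the number of oscillations, but it squares the ratio of the amplitude to $\eps$. About $\log_2\log_2(1/\eps)$ such links fit above the resolution $\eps^2$ of the counting loss, and they produce the factor $\log(1/\eps)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $K,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $T\ge2$, and let $N$ be a multiple of $T$ with
\begin{equation}\label{eq:range}
20T\log(1/\eps)\le N\le\eps^{-2}/\log^8(1/\eps).
\end{equation}
Then, for a nonempty open set of data sets of $N$ points in the unit ball of dimension $O(\log(1/\eps))$, the function $f_\eps$ has at least
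\[
K\sqrt{N/T}\ \eps^{-1}\log(1/\eps)
\]
wells of depth $1/(10T)$ with disjoint interiors in $[1,2]$. On all of them, $f_\eps\ge\min_{[1,2]}f_\eps+1/(10T)$.
\end{theorem}

\begin{proof}
All estimates below hold for $\eps$ less than an absolute constant. Put
\[
M=\Big\lfloor\frac{\sqrt{N/T}}{100}\Big\rfloor,\qquad L_1=\Big\lfloor\log_2\frac M{8\eps}\Big\rfloor,\qquad L_2=\Big\lfloor\log_2\frac{\log_2(1/\eps)}8\Big\rfloor,\qquad L=L_1+L_2 .
\]
By \eqref{eq:range}, we have $M\ge1$, $100\le L\le3\log_2(1/\eps)$ and $5000M^2+2L\le N/T$. Moreover, $c_k\le\eps\sqrt N\le L^{-3}/100$. Let $\eta=\eps^{3/2}$, and define for $k=L,\dots,1$
\[
A_L=2\eta,\qquad h_k=A_k+c_k,\qquad A_{k-1}=\eta+2\sqrt{A_k(A_k+c_k)} .
\]
Finally let $A=A_0+L^{-3}/2$. Note that
\begin{equation}\label{eq:amp}
2A_k\le A_{k-1}\le2A_k+c_k+\eta .
\end{equation}

\emph{Step 1: $A\le M$.} For $k>L_1$ we have $128kM2^{-k}\le1024L\eps\le1$, so $n_k=1$ and $c_k\le\eps$. If also $A_k\le\eps$, then
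\[
A_{k-1}\le A_k+2\sqrt{2A_k\eps}\le4\sqrt{A_k\eps}.
\]
In terms of $p_k=A_k/(16\eps)$, this says that $p_k\le\frac1{16}$ implies $p_{k-1}\le\sqrt{p_k}$. Since $p_L\le\sqrt\eps$, induction and the choice of $L_2$ give
\[
p_{L-j}\le\eps^{2^{-j-1}}\le\tfrac1{16}\qquad(0\le j\le L_2).
\]
Thus $A_{L_1}\le\eps$. For the remaining links we use \eqref{eq:amp} and $c_k\le\eps n_k\le\eps+128\eps kM2^{-k}$:
\[
A_0\le2^{L_1}\eps+\sum_{k=1}^{L_1}2^{k-1}(c_k+\eta)\le3\cdot2^{L_1}\eps+64\eps ML^2\le M/2 .
\]

\emph{Step 2: condition \eqref{eq:H}.} By Step 1 and \eqref{eq:amp}, $A_k\le M2^{-k}$. We have $h_k\le A_k+L^{-3}/2$ and $A_{k-1}-h_k\le A_k+\eta$. Induction on $k$ then gives $|\hat s_k|\le A_k+L^{-3}/2+k\eta$. As $L\eta\le L^{-3}/2$, Proposition \ref{prop:chain} applies.

\emph{Step 3: counting oscillations.} Regard $S_k$ as a continuous function of $C$. Since $250L^2\eps^2\le\eta$, Proposition \ref{prop:chain}(ii) gives
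\begin{equation}\label{eq:rules}
S_{k-1}=0\ \Rightarrow\ S_k\le-(A_k-\eta),\qquad\quad|S_{k-1}|\ge A_{k-1}-\eta\ \Rightarrow\ S_k\ge A_k-\eta .
\end{equation}
Here we used $(A_{k-1}-\eta)^2+c_k^2=(2A_k+c_k)^2$. By Lemma \ref{lem:close} and \eqref{eq:norms},
\[
|S_0-\hat s_0|\le3\eps\sqrt N+16\mu M\le L^{-3}/2 .
\]
Hence $S_0(1)\le-A_0$ and $S_0(2)\ge A_0$. Let $C^\circ$ be the first zero of $S_0$ in $[1,2]$.

Say that $S_k$ \emph{sweeps} an interval if it is at least $A_k-\eta$ at one end and at most $-(A_k-\eta)$ at the other. By \eqref{eq:rules}, $S_1$ sweeps $[1,C^\circ]$. If $S_{k-1}$ sweeps an interval, it has a zero there, and by \eqref{eq:rules} this zero splits the interval into two intervals swept by $S_k$. So $[1,C^\circ]$ is divided into $2^{L-1}$ intervals swept by $S_L$. At the division points, $S_L\ge\eta$ and $S_L\le-\eta$ hold alternately.

\emph{Step 4: the data set.} Let $m=\lfloor N/(9T)\rfloor$. Apply Lemma \ref{lem:cv} to the chain, with $m$ copies of the test $s_L/2$ and $2m$ copies of the test $(s_0-\eta u)/2$. By \eqref{eq:norms}, both have norm less than $1$. By \eqref{eq:chi}, a test with value at least $\eta/4$ contributes at most $\omega=8\sqrt\eps$ to $\Sigma$. A test with value at most $-\eta/4$ contributes at least $1-\omega$. The second test is at most $-\eta/4$ on $[1,C^\circ]$ and at least $\eta/4$ at $C=2$. Therefore
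\[
\Sigma\ge2m(1-\omega)\ \text{ on }[1,C^\circ],\qquad\Sigma(2)\le m(1+2\omega),
\]
while at the division points we have alternately $\Sigma\le m(2+\omega)$ and $\Sigma\ge3m(1-\omega)$.

Since $m(1-4\omega)/N>1/(10T)$, we obtain at least $2^{L-2}-1$ wells with the stated depth and the stated excess over the minimum. The count follows from
\[
2^L\ge\frac{M\log_2(1/\eps)}{256\,\eps},\qquad M\ge\frac{\sqrt{N/T}}{200}.
\]
Finally, the depth and excess inequalities are strict. By the implicit function theorem applied to $\nabla g_C=0$, the function $f_\eps$ is jointly continuous in $C$ and the data. So the conclusions persist under all small perturbations of the data.
\end{proof}

By openness, the zero points and the repeated points of the construction are inessential. In the range \eqref{eq:range} we have $\Lambda=O(\sqrt N/\eps)$. Theorems \ref{thm:upper} and \ref{thm:lower} thus combine into the following result.

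\begin{theorem}\label{thm:sharp}
Fix $T\ge2$, let $\eps\le\eps_0$, and let $N$ be a multiple of $T$ satisfying \eqref{eq:range}. Over all data sets of $N$ points in the unit ball of any dimension, the supremum of the total variation of $f_\eps$ on $[1,2]$ and the largest number of wells of depth $1/(10T)$ are both
\[
\Theta\big(\sqrt N\,\eps^{-1}\log(1/\eps)\big),
\]
with constants depending only on $T$.
\end{theorem}

\begin{remark}
In the proof of Theorem \ref{thm:lower}, any function within $\mu$ of the validation margin $s_L/2$ changes sign $2^{L-1}$ times. If it consists of $J$ polynomial pieces of degree $D$, then $J(D+1)\ge2^{L-1}$. So, for fixed $T$ and $\delta$, the number of nodes in Algorithm \ref{algo} has the least possible order among all piecewise polynomial approximations of the margins to within $\mu$.
\end{remark}

\subsection{Optimality of the running time}

A large number of wells does not by itself exclude a fast algorithm. For this we use SETH \cite{IP}. It implies that for no $\gamma>0$ can satisfiability of CNF formulas in $L$ variables be decided in time $2^{(1-\gamma)L}$ times a polynomial in the length of the formula. Reading an assignment from the digits of one upper-level variable is the idea of \cite{SC}. The point here is that the chain does it at the cost of only a factor $2$ in $\eps$ per variable.

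\begin{theorem}\label{thm:seth}
Fix $T\ge2$. Given rational $\eps$ and $N$ rational points in the unit ball, it is NP-hard to find $C\in[1,2]$ with $f_\eps(C)\le\min_{[1,2]}f_\eps+1/(4N)$. Under SETH, there is no $\gamma\in(0,1)$ for which this can be done in time $\eps^{-1+\gamma}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
Take a formula with $L\ge100$ variables and $q$ clauses, each containing a variable at most once. Use the chain with $M=A=1$ and $h_k=2^{-k}$, and put
\[
N=T(5000+2L+3q),\qquad\tau=\frac{2^{-L-1}}{3L^2},\qquad\eps=\frac\tau{2N}.
\]
By induction $|\hat s_k|\le2^{-k}$, so \eqref{eq:H} holds. Associate with $C$ the assignment in which variable $k$ is true if and only if $\hat s_{k-1}>0$.

Represent the positive and negative literals of variable $k$ by the forms $(r_k\pm s_{k-1})/2$. By Proposition \ref{prop:chain}(i), their values at $\hat w(C)$ are $\max\{\pm\hat s_{k-1},0\}$. For clause $j$ take the test
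\[
\ell_j=\frac1{3L^2}\big(\text{sum of the forms of its literals}-2^{-L-1}u\big).
\]
It has norm less than $1$ by \eqref{eq:norms}. Build the data set of Lemma \ref{lem:cv}, which takes polynomial time. By Lemma \ref{lem:close}, $|\ell_j(w_\eps)-\ell_j(\hat w)|\le\tau/2$. Note also that $8\mu/\tau\le1/(4N)$.

If the assignment of $C$ violates clause $j$, then $\ell_j(\hat w)=-\tau$. By \eqref{eq:chi}, $\Sigma(C)\ge1-8\mu/\tau\ge\frac34$.

Suppose now that a satisfying assignment exists. Put $v_L=0$ and $v_{k-1}=\pm(v_k+2^{-k})$, with the plus sign when variable $k$ is true. Backward induction gives $|v_k|\le2^{-k}-2^{-L}$, and so $v_k+2^{-k}\ge2^{-L}$. At $C=(3+v_0)/2$ we have $\hat s_k=v_k$ for all $k$. Every true literal then has value at least $2^{-L}$, so $\ell_j(\hat w)\ge\tau$ for all $j$. Hence $\Sigma(C)\le q/(4N)\le\frac14$.

Thus, for a satisfiable formula, every $1/(4N)$-optimal $C$ has $\Sigma(C)\le\frac12$, and its assignment satisfies the formula. Checking this assignment decides satisfiability. Since $1/\eps=12L^2N\,2^L$, both claims follow.
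\end{proof}

\begin{remark}
The exponent $1$ is due to the smoothing of the lower level. Suppose that only the counting loss is smoothed, so that $\hat w^t$ replaces $w^t_\eps$ in $f_\eps$. Lemma \ref{lem:cv} remains valid, since $\alpha=C\one$ gives $\hat w^2=0$. Take the chain of the last proof with $64\mu\le2^{-L}<128\mu$, and $\lfloor N/(3T)\rfloor$ copies of the test $s_L/2$. As $\hat s_L$ passes $2^L$ times between $-2^{-L}$ and $2^{-L}$, \eqref{eq:chi} gives a number of wells of depth $1/(10T)$ of order at least $\eps^{-2}$, already for $N=O(T\log(1/\eps))$.
\end{remark}

\section{Conclusion}

In this paper, we measured how much nonconvexity remains after the Fischer--Burmeister smoothing of the MPEC for $L_1$-SVC. For normalized data, a fixed number of folds and $C\in[1,2]$, the worst-case number of deep local minimizers has the exact order $\sqrt N\eps^{-1}\log(1/\eps)$ in the range \eqref{eq:range}. A Newton method with nearly the same number of steps solves the smoothed problem globally, and its exponent of $1/\eps$ is optimal under SETH. The upper bounds hold for all $N$, but we have not shown that they are attained when $N>\eps^{-2}/\log^8(1/\eps)$. The analysis is a worst-case one with unoptimized constants, and the numerical behavior of the method remains to be tested.

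\end{document}
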